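\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\Tor}{Tor}

\title{Almost simultaneous diagonalizability is NP-hard\\
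for four commuting matrices and for seven quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tuple of matrices is almost simultaneously diagonalizable if it is a limit of simultaneously diagonalizable tuples. Motzkin and Taussky characterized this property for two matrices under similarity. Wang and Jiang characterized it for three quadratic forms under congruence, provided one form is nondegenerate. This paper shows that, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable characterization exists for slightly longer tuples. Specifically, the property is NP-hard to decide for four commuting matrices under similarity, over $\R$ or $\C$. It is also NP-hard for seven real quadratic forms under congruence, even when one form is nondegenerate and the associated operators commute and are nilpotent. It follows that smoothability of finite subschemes of $\C^4$ is NP-hard, as is deciding whether an $n\times n\times5$ tensor has border rank $n$. We also prove, unconditionally, that for infinitely many $n$ the almost simultaneously diagonalizable quadruples of complex $n\times n$ matrices require defining equations of degree $2^{\Omega(n^{1/4})}$.
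\end{abstract}

\section{Introduction}

This paper asks how hard it is to recognize limits of simultaneously diagonalizable tuples when the number of matrices is fixed.

A tuple of square matrices is \emph{simultaneously diagonalizable via similarity} (SDS) if a single transformation $X\mapsto Q^{-1}XQ$ makes all its members diagonal. For real symmetric matrices and $A\mapsto Q^\intercal AQ$ with $Q$ invertible, the corresponding property is \emph{simultaneous diagonalizability via congruence} (SDC). Limits of such tuples are called \emph{almost SDS} (ASDS) and \emph{almost SDC} (ASDC). The latter notion is due to Wang and Jiang~\cite{WJ}.

\subsection{Motivation}

When the quadratic forms of a quadratically constrained quadratic program (QCQP) are SDC, the program is separable in suitable coordinates, and its semidefinite relaxation reduces to a second-order cone program. The ASDC property says that an arbitrarily small change of the data achieves this~\cite{WJ}. Exact simultaneous diagonalizability can be decided by linear algebra for any number of matrices. For its limits, two criteria are known for short tuples:
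\begin{itemize}
\item Two complex matrices are ASDS exactly when they commute~\cite{MT}.
\item A symmetric triple $(A,B,C)$ with $A$ invertible is ASDC exactly when $A^{-1}B$ and $A^{-1}C$ commute and have real eigenvalues~\cite{WJ}.
\end{itemize}
Both can be checked in polynomial time. Their direct generalizations fail, for instance for four commuting matrices~\cite{Ge,OV} and for seven quadratic forms~\cite{WJ}.

A counterexample only rules out one criterion. One could still hope that, for each fixed number of matrices, a few more conditions would give a usable characterization. We show that this is impossible unless $\mathrm P=\mathrm{NP}$.

\subsection{Main contributions and outline}

We reduce from the problem of splitting a list of numbers into two parts with equal products.
\begin{itemize}
\item Section~\ref{sec:prelim} collects the tools. The main one reduces questions about small perturbations of a graded tuple to questions about perturbations by terms of lower degree.
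\item Section~\ref{sec:construction} encodes the list in an arrangement of lines with prescribed slopes, and encodes the arrangement in commuting nilpotent matrices.
\item Section~\ref{sec:asds} proves that the ASDS property is NP-hard for four commuting matrices, over $\R$ and over $\C$ (Theorem~\ref{thm:asds}). Each of our quadruples is either ASDS over $\R$, or cannot be given even two joint eigenvalues by a small commuting complex perturbation. Hardness of smoothability and of minimal border rank follows.
\item Section~\ref{sec:asdc} proves that the ASDC property is NP-hard for symmetric septuples $(A_0,\dots,A_6)$ in which $A_0$ is invertible and $A_0^{-1}A_1,\dots,A_0^{-1}A_6$ commute and are nilpotent (Theorem~\ref{thm:asdc}).
\item Section~\ref{sec:degree} shows that, for infinitely many $n$, equations for the complex ASDS quadruples of size $n$ need degree $2^{\Omega(n^{1/4})}$ (Theorem~\ref{thm:degree}).
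\end{itemize}

\begin{remark}
Both hardness results extend to every larger fixed number of matrices, by appending multiples of one of them. We do not determine the complexity for three commuting matrices, or for four, five or six quadratic forms of which one is nondegenerate.
\end{remark}

\subsection{Related work}

\paragraph{The SDC and ASDC properties.}
Hiriart-Urruty~\cite{HU} asked for verifiable conditions for the SDC property, and answers were given in~\cite{JL,NNLS}. Besides treating triples, Wang and Jiang~\cite{WJ} proved that a pair is ASDC whenever its span contains no invertible matrix. Their non-ASDC septuple is detected by a test adapted from~\cite{OV}: the algebra generated by the $A_0^{-1}A_j$ has dimension larger than the size of the matrices. All our instances pass this test.

\paragraph{Commuting matrices and smoothability.}
Commuting tuples that are not ASDS go back to Gerstenhaber~\cite{Ge}. Guralnick~\cite{Gu} showed that such triples exist, and Jelisiejew and \v Sivic~\cite{JS} classified the components of the variety of commuting matrices in small sizes. For tuples with a cyclic vector, the complex ASDS property is smoothability of a finite scheme.

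Two ideas that we use come from this area. The first is to prove non-smoothability by excluding deformations of negative weight~\cite{Pi,IE,Je}. Lemma~\ref{lem:zoom} is an elementary version of this method. The second is the shape of our ideals. Jelisiejew~\cite{Je} added one general socle element to $(x_1,y_1)^d+(x_2,y_2)^d$ to obtain non-smoothable algebras, and Satriano and Staal~\cite{SS} studied related families. Our contribution is to choose many socle elements so that a nontrivial negative deformation exists exactly when a given NP-hard instance has a solution, and so that a solution leads to a complete smoothing. The smoothings pass through star configurations of points~\cite{GHM}. Jelisiejew~\cite{Je2} proved a different universality result, on singularities of Hilbert schemes of points.

\paragraph{Complexity of tensor problems.}
Tensor rank is NP-hard~\cite{Ha}, and is equivalent to the existential theory of the field~\cite{ScS,Sh}. These reductions use an unbounded number of slices, and Koiran~\cite{Ko} asked about a constant number. Our corollary concerns border rank with five slices, at the smallest possible value. The relation between that value and the ASDS property is used, for example, by Ganesh, Koiran and Oliveira~\cite{GKO}. We know of no published hardness result for the ASDS property of a fixed number of commuting matrices.

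\subsection{Notation}

Throughout, $\F$ is $\R$ or $\C$, $[m]=\{1,\dots,m\}$, and $\Sy^n$ is the space of real symmetric $n\times n$ matrices. Standard basis vectors are denoted $e_j$. The support of a vector, tensor or subspace is the set of coordinates on which it does not vanish. For a tuple $X=(X_j)$ and $\lambda\in\F^m$, we write $X+\lambda=(X_j+\lambda_jI)$, and other operations on tuples are entrywise. Subscripts on graded spaces denote homogeneous components. For a polynomial ideal $\cJ$, the ideal $\ini(\cJ)$ is spanned by the top-degree forms of the elements of $\cJ$. The two ideals have the same codimension. Inputs to decision problems are rational and written in binary.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A tuple in $\F^{n\times n}$ is \emph{ASDS over $\F$} if it is a limit of tuples that can each be diagonalized by one similarity over $\F$. A tuple in $\Sy^n$ is \emph{ASDC} if it is a limit of SDC tuples in $\Sy^n$.
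\end{definition}

A tuple that is ASDS over $\R$ is also ASDS over $\C$. Congruence and similarity are linked by a classical fact; see~\cite[Section~2]{WJ}.

\begin{proposition}\label{prop:sdc}
Let $A_0,\dots,A_m\in\Sy^n$ with $A_0$ invertible. This tuple is SDC if and only if $(A_0^{-1}A_j)_{j\in[m]}$ is SDS over $\R$.
\end{proposition}

The next two lemmas are standard. Proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:summand}
Let $X'$ and $X''$ be commuting tuples over $\F$ with no joint eigenvalue in common. Then $X'\oplus X''$ is ASDS over $\F$ if and only if $X'$ and $X''$ are.
\end{lemma}

\begin{lemma}\label{lem:MT}
Two commuting real matrices with real eigenvalues are ASDS over $\R$.
\end{lemma}

\subsection{Negative deformations}

Let $V=\bigoplus_iV_i$ be a finite-dimensional graded complex space. An operator has degree $w$ if it maps each $V_i$ into $V_{i+w}$. A tuple has \emph{weight} $w$ if all its entries have degree $w+1$. For $\epsilon>0$, conjugating by $\bigoplus_i\epsilon^iI$ and dividing by $\epsilon$ multiplies the weight-$w$ component of a tuple by $\epsilon^w$. We call this \emph{rescaling by $\epsilon$}.

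Fix a commuting tuple $X$ of weight $0$. Let $\cN$ be the span of the tuples of negative weight, and let $\mathfrak n$ be the span of the operators of negative degree. Set
\[
\cT=\{[G,X]+\lambda:\ G\in\mathfrak n,\ \lambda\in\C^m\}\subseteq\cN .
\]

\begin{definition}
A \emph{negative deformation} of $X$ is a commuting tuple $X+Y$ with $Y\in\cN$. It is \emph{trivial} if it equals $g(X+\lambda)g^{-1}$ for some $g\in I+\mathfrak n$ and $\lambda\in\C^m$.
\end{definition}

\begin{lemma}\label{lem:zoom}
Let $\cC$ be a graded complement of $\cT$ in $\cN$. Let $\cZ$ be a set of commuting tuples, each with at least two joint eigenvalues. Suppose $\cZ$ is invariant under conjugation, positive scaling and addition of scalars. If $X\in\overline\cZ$, then $\overline\cZ$ contains a nontrivial negative deformation $X+Y$ with $Y\in\cC$.
\end{lemma}

\begin{proof}
Let $X^{(\nu)}\to X$ with $X^{(\nu)}\in\cZ$. Every tuple decomposes into a part in $\cT$, a part in $\cC$, and components of nonnegative weight. The $\cT$-part of $e^GX'e^{-G}+\lambda$ vanishes at $(G,\lambda,X')=(0,0,X)$. Its derivative there with respect to $(G,\lambda)\in\mathfrak n\times\C^m$ maps onto $\cT$. By the implicit function theorem, we may assume that the negative part $Y^{(\nu)}$ of $X^{(\nu)}$ lies in $\cC$.

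We have $Y^{(\nu)}\neq0$, since otherwise all entries of $X^{(\nu)}$ would raise degrees and be nilpotent. Rescale $X^{(\nu)}$ by
\[
\epsilon_\nu=\max_{w<0}\|Y_w^{(\nu)}\|^{1/|w|},
\]
which tends to $0$. Afterwards the largest norm of a component of negative weight is $1$. The component of weight $0$ tends to $X$, and those of positive weight tend to $0$. So a subsequence converges to some $X+Y\in\overline\cZ$ with $0\neq Y\in\cC$.

Suppose $X+Y=g(X+\lambda)g^{-1}$ with $g=I+G$ and $G\in\mathfrak n$. Then $Y_{-1}=[G_{-1},X]+\lambda$ lies in $\cT\cap\cC=0$, and taking traces gives $\lambda=0$. If $G\neq0$, let $G_w$ be its nonzero component of highest degree. Then $Y_w=[G_w,X]\in\cT\cap\cC$, so $G_w$ commutes with $X$. We may replace $g$ by $g(I+G_w)^{-1}$, which lowers $w$. After finitely many steps $g=I$, contradicting $Y\ne0$.
\end{proof}

\subsection{An NP-hard problem}

\begin{definition}
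An \emph{instance} is a list $a=(a_0,\dots,a_{q-1})$ of $q\geq73$ rational numbers greater than $1$. It is \emph{balanced} if $\prod_ia_i^{\sigma_i}=1$ for some $\sigma\in\{\pm1\}^q$.
\end{definition}

\begin{lemma}\label{lem:NP}
Deciding whether an instance is balanced is NP-hard.
\end{lemma}

\begin{proof}
It is NP-hard to decide whether a sublist of positive integers $b_1,\dots,b_r$ has a given product $B$~\cite[Problem SP14]{GJ}. Adjoin $b_0=b_1\cdots b_r/B^2$. Give exponent $+1$ to $b_0$ and to a sublist with product $B'$, and exponent $-1$ to the rest. The resulting product is $(B'/B)^2$. Up to flipping all signs, this covers every choice of signs.

Now delete entries equal to $1$ and invert entries smaller than $1$. Finally, append $74$ copies of an integer larger than the product of all entries. The exponents of these copies must sum to zero in any solution, so the answer is unchanged.
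\end{proof}

\section{The construction}\label{sec:construction}

Fix an instance $a$, and set $N=3q$ and $d=N-1$. Indices of $a$ are read modulo $q$, and coordinates of $\F^N$ modulo $N$.

\subsection{Wheels}

Given numbers $s_0,\dots,s_{q-1}$, define $N$ slopes by
\begin{equation}\label{eq:slopes}
\theta_{3i}=s_i,\qquad
\theta_{3i+1}=\frac{a_is_{i+1}-s_i}{a_i-1},\qquad
\theta_{3i+2}=\frac{a_is_i-s_{i+1}}{a_i-1}.
\end{equation}
The lines through $t(1,s_i)$ with slopes $\theta_{3i+1}$ and $\theta_{3i+2}$ pass through $a_it(1,s_{i+1})$ and $a_i^{-1}t(1,s_{i+1})$, respectively.

We choose $s$ so that the slopes are distinct and
\begin{equation}\label{eq:generic}
t_j(s_j-\theta_{3i+1})\neq t_i(s_i-\theta_{3i+1})\qquad\text{whenever }j\notin\{i,i+1\}.
\end{equation}
Here $t_l=\prod_{0\le i<l}a_i^{\sigma_i}$ for $0\leq l<q$, and \eqref{eq:generic} is required for every $\sigma\in\{\pm1\}^q$. Each requirement says that some nonzero linear form does not vanish at $s$. The coefficients of these forms have bit length bounded by one polynomial in the size of $a$. Substitute $s_i=\kappa^i$ for $0\le i<q$. By Cauchy's bound on roots, all requirements hold once $\kappa\geq2^p$, where $p$ is polynomial in the size of $a$. We fix such an integer $\kappa$ of polynomial bit length.

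For a vector of \emph{offsets} $c\in\F^N$, let $L_j=y-\theta_jx-c_j$. We also write $L_j$ for the line on which this function vanishes.

\begin{definition}
The offsets $c$ form a \emph{wheel} if
\begin{enumerate}
\item[(W1)] the lines $L_{3i}$ have a common point $o$;
\item[(W2)] for each $i$, the lines $L_{3i},L_{3i+1},L_{3i+2}$ have a common point $p_i$; and
\item[(W3)] for each $i$, the point $p_{i+1}$ lies on $L_{3i+1}$ or on $L_{3i+2}$.
\end{enumerate}
The points $o,p_0,\dots,p_{q-1}$ are the \emph{vertices} of the wheel.
\end{definition}

\begin{lemma}\label{lem:wheel}
If $a$ is not balanced, then in every complex wheel all $N$ lines pass through $o$. If $a$ is balanced, there is a real wheel in which each line $L_{3i+1}$ contains no vertex other than $p_i$ and possibly $p_{i+1}$.
\end{lemma}

\begin{proof}
Translate a wheel so that $o=0$. Then $p_i=t_i(1,s_i)$ for some $t_i$, and (W3) says that $t_{i+1}=a_i^{\pm1}t_i$. If $a$ is not balanced, going once around the cycle forces every $t_i$ to vanish.

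If $\sigma$ balances $a$, take the $t_i$ from \eqref{eq:generic}. Draw $L_{3i},L_{3i+1},L_{3i+2}$ through $t_i(1,s_i)$. This is a wheel with $o=0$. The line $L_{3i+1}$ misses $o$ because $\theta_{3i+1}\neq s_i$. It misses $p_j$ for $j\notin\{i,i+1\}$ by \eqref{eq:generic}.
\end{proof}

\subsection{Coordinates for binary forms}

Let $P=\F[x,y]$, $\ell_j=y-\theta_jx$, and $f_j=\prod_{l\neq j}\ell_l$. By Lagrange interpolation, the $f_j$ are a basis of $P_d$. We use it to identify $P_d$ with $\F^N$. The form $\sum_j\rho_jf_j$ is divisible by $x$ exactly when $\rho$ lies in
\[
U=\Bigl\{\rho\in\F^N:\ \sum_j\rho_j=0\Bigr\}.
\]
We identify $\rho\in U$ with $x^{-1}\sum_j\rho_jf_j$, so that $U=P_{d-1}$. For $\rho\in U$ we have $\sum_j\rho_j\ell_jf_j=0$. Hence, as maps from $P_{d-1}$ to $P_d$,
\begin{equation}\label{eq:coords}
x\cdot\rho=\rho,\qquad y\cdot\rho=\Theta\rho,\qquad\text{where }\Theta=\Diag(\theta_0,\dots,\theta_{N-1}).
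\end{equation}
Every nonzero vector in $U$ has at least two nonzero entries. We call it an \emph{edge} if it has exactly two.

\subsection{The matrices}

For each $g=(i,h)\in\Z_q\times[6]$, define a subspace $W_g\subseteq U$ by
\begin{align*}
W_{i,h}&=\spann\{e_{3i+h-1}-e_{3i+h}\}\qquad(h=1,2,3),\\
W_{i,4}&=\spann\{e_{3i}+e_{3i+3}-2e_{3i+6}\},\\
W_{i,5}&=\spann\{e_{3i}+e_{3i+1}-2e_{3i+2}\},\\
W_{i,6}&=\spann\{w_i^+,w_i^-\},
\end{align*}
where $w_i^+=2e_{3i+1}-e_{3i+3}-e_{3i+4}$ and $w_i^-=2e_{3i+2}-e_{3i+3}-e_{3i+4}$. The first three types will force a negative deformation to come from a vector of offsets. The last three will enforce (W1), (W2) and (W3).

To keep these constraints from interfering with one another, we give each a \emph{tag}
\[
v_{i,h}=e_{3(i+3h)+1}-e_{3(i+39-3h)+1}\in U .
\]
Let $k\in\{2,3\}$. For $b\in[k]$, the \emph{block} $T_{b,g}\subseteq U^{\otimes k}$ is the tensor product with $W_g$ in slot $b$ and $\spann\{v_g\}$ in every other slot. Let $T$ be the sum of all blocks.

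\begin{lemma}\label{lem:blocks}
The following hold.
\begin{enumerate}
\item[(a)] Distinct blocks have disjoint supports in $\Z_N^k$.
\item[(b)] The set $\supp(v_g)$ contains neither the support of another tag nor the support of a nonzero vector in any $W_{g'}$.
\item[(c)] Let $W$ be one of the $W_g$ or the span of a tag. If $\xi,\eta\in W$ and $\eta=\Theta\xi$, then $\xi=\eta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\lfloor j/3\rfloor\in\Z_q$ the \emph{period} of the coordinate $j$. The support of $W_{i,h}$ lies in periods $i,i+1,i+2$.

(a) Let $(j,l)\in\supp(W_{i,h})\times\supp(v_{i,h})$. The period of $l$ minus that of $j$ lies in $\{3h-2,3h-1,3h\}$ or in $\{37-3h,38-3h,39-3h\}$. These twelve sets partition $[36]$. So the difference determines $h$ and which entry of the tag $l$ is, and then $l$ determines $i$. For pairs in the reverse order the difference lies in $-[36]$, which is disjoint from $[36]$ modulo $q\geq73$. This proves (a) for $k=2$. For $k=3$, project the two blocks onto two slots that include their distinguished slots.

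(b) The two periods of $v_{i,h}$ differ by $39-6h$, which lies between $3$ and $33<q/2$. Hence they determine $(i,h)$, and they do not both occur in the support of any $W_{g'}$.

(c) For one-dimensional $W$, this holds because the slopes are distinct. Let $W=W_{i,6}$. Its vectors have equal entries in positions $3i+3$ and $3i+4$, so these entries of $\xi$ and $\eta$ vanish. Both vectors then lie in the span of the edge $w_i^+-w_i^-$, and the one-dimensional argument applies.
\end{proof}

Let $S=\F[x_1,y_1,\dots,x_k,y_k]=P^{\otimes k}$. Define
\[
\cI_0=\sum_{b\in[k]}(x_b,y_b)^d,\qquad R=S/\cI_0,\qquad \cI=\cI_0\oplus T,\qquad M=S/\cI .
\]
The socle of $R$, meaning the set of elements annihilated by every variable, is $P_{d-1}^{\otimes k}=U^{\otimes k}$. So $\cI$ is a homogeneous ideal.

\begin{definition}
Let $X^k(a)$ be the $2k$-tuple of matrices of multiplication by the variables, in a homogeneous rational basis of $M$.
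\end{definition}

These matrices commute, have degree $1$, and have $1\in M_0$ as a cyclic vector. Their size is $\binom N2^k-\dim T=\Theta(q^{2k})$. They can be computed from $a$ in polynomial time by linear algebra.

\section{The ASDS property of commuting quadruples}\label{sec:asds}

We analyze $X^k(a)$ for balanced and unbalanced instances in turn. Both values $k\in\{2,3\}$ are treated together, since $k=3$ is needed in Section~\ref{sec:asdc}.

\subsection{The balanced case}

In this subsection, $\F=\R$. Given offsets $c$, let $F_j=\prod_{l\neq j}L_l$, and let $\cJ_c\subseteq P$ be the ideal generated by the $F_j$. Its zeros are the points that lie on at least two of the lines, and these are real. We say that a nonzero $\rho\in U$ is \emph{located at} a point if $L_j$ passes through that point for all $j\in\supp(\rho)$. An edge is located somewhere for every choice of offsets.

\begin{lemma}\label{lem:star}
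For every $c$, we have $\ini(\cJ_c)=(x,y)^d$, so $\dim P/\cJ_c=\binom N2$. If $\rho$ is located at $(\alpha,\beta)$, then
\[
\tilde\rho=(x-\alpha)^{-1}\sum_j\rho_jF_j
\]
is a polynomial with top-degree form $\rho$, and both $(x-\alpha)\tilde\rho$ and $(y-\beta)\tilde\rho$ lie in $\cJ_c$.
\end{lemma}

\begin{proof}
The top-degree forms $f_j$ of the $F_j$ span $P_d$. It remains to exclude a nonzero element $\sum_jg_jF_j$ of degree less than $d$. Choose its representation with $\delta=\max_j\deg g_j$ minimal. The degree-$\delta$ parts satisfy $\sum_j\bar g_jf_j=0$. Restricting to $\ell_j=0$ gives $\bar g_j=h_j\ell_j$, and then $\sum_jh_j=0$. As $L_jF_j$ does not depend on $j$, we may subtract $h_jL_j$ from each $g_j$. This lowers $\delta$, a contradiction.

For the second claim, note that $\sum_j\rho_jL_jF_j=0$, and that $L_j=(y-\beta)-\theta_j(x-\alpha)$ for $j\in\supp(\rho)$. Hence
\[
(y-\beta)\sum_j\rho_jF_j=(x-\alpha)\sum_j\theta_j\rho_jF_j,
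\]
and the claim follows.
\end{proof}

\begin{proposition}\label{prop:yes}
If $a$ is balanced, then $X^k(a)$ is ASDS over $\R$.
\end{proposition}

\begin{proof}
We call a finite-dimensional quotient of $S$ ASDS if its multiplication matrices are ASDS over $\R$. Let $c$ be the real wheel from Lemma~\ref{lem:wheel}.

Each $W_g$ has a basis consisting of edges and of vectors located at vertices. For types $4$ and $5$, this is (W1) and (W2). For $W_{i,6}$, take the edge $w_i^+-w_i^-$ and one of $w_i^\pm$ that is located at $p_{i+1}$, which exists by (W3). No tag is located at a vertex, by Lemma~\ref{lem:wheel} and because the two periods of a tag are at cyclic distance at least $3$. Taking products gives a basis $\cB$ of $T$ consisting of pure tensors.

\paragraph{A family of algebras.}
Let $\cB'\subseteq\cB$. Let $c^1,\dots,c^k$ be offsets such that the $b$th factor of each member of $\cB'$ is located somewhere for $c^b$. Define $Q(c^1,\dots,c^k;\cB')$ as the quotient of $\bigotimes_bP/\cJ_{c^b}$ by the elements
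\[
\tilde\rho^1\otimes\dots\otimes\tilde\rho^k,\qquad\text{for }\rho^1\otimes\dots\otimes\rho^k\in\cB'.
\]
By Lemma~\ref{lem:star}, these elements are joint eigenvectors of the variables, so their span is already an ideal. The quotient therefore has dimension at least $\binom N2^k-|\cB'|$. Its initial ideal contains $\cI_0\oplus\spann\cB'$, whose codimension is exactly this number. So the two ideals are equal.

It follows that one fixed set of homogeneous polynomials is a basis for all admissible offsets. The multiplication matrices in this basis are computed by repeatedly subtracting multiples of the generators, whose top-degree forms are fixed. Hence they depend continuously on the offsets.

\paragraph{The algebra $Q=Q(c,\dots,c;\cB)$ is ASDS.}
Fix a joint eigenvalue $\pi=(\pi_1,\dots,\pi_k)\in(\R^2)^k$. Let $\cB_\pi$ consist of the members of $\cB$ whose $b$th factor is located at $\pi_b$ for every $b$. The algebras $Q$ and $Q_\pi=Q(c,\dots,c;\cB_\pi)$ have the same generalized eigenspace at $\pi$. By Lemma~\ref{lem:summand}, it suffices to show that each $Q_\pi$ is ASDS.

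Suppose a member of $\cB_\pi$ has a non-edge in slot $b$. Then $\pi_b$ is a vertex. Its other factors are tags, so no other $\pi_{b'}$ is a vertex. Thus non-edges occur in at most one slot of $\cB_\pi$, say the first.

We may therefore move $c^2,\dots,c^k$ to nearby offsets with no three lines concurrent. For $b\geq2$, the ideal $\cJ_{c^b}$ then has $\binom N2$ distinct real zeros, so $P/\cJ_{c^b}$ is a product of copies of $\R$. Hence $x_2,y_2,\dots,x_k,y_k$ are SDS over $\R$ on $Q(c,c^2,\dots,c^k;\cB_\pi)$. On each of their joint eigenspaces, $x_1$ and $y_1$ commute and have real eigenvalues. This algebra is ASDS by Lemma~\ref{lem:MT}, and so is the limit $Q_\pi$.

\paragraph{Passing to $M$.}
The ideal defining $Q$ has initial ideal $\cI$. So its multiplication matrices are $X^k(a)$ plus terms of negative weight. Rescaling by $\epsilon\to\infty$ exhibits $X^k(a)$ as a limit of tuples that are ASDS over $\R$.
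\end{proof}

\subsection{The unbalanced case}

In this subsection, $\F=\C$.

\begin{proposition}\label{prop:rigid}
If $a$ is not balanced, then every ideal $\cJ\subseteq S$ with $\ini(\cJ)=\cI$ is obtained from $\cI$ by translating the variables.
\end{proposition}

\begin{proof}
We extract a wheel from each pair of variables. We describe this for $(x,y)=(x_1,y_1)$, with $P=\C[x,y]\subseteq S$. The other pairs are treated in the same way.

\paragraph{Step 1: the generators of degree $d$.}
The ideal $\cJ$ has no nonzero element of degree less than $d$. For $f\in P_d$, there is thus a unique $r(f)\in S_{<d}$ with $f-r(f)\in\cJ$, and $r$ is linear. For $u\in P_{d-1}$, the polynomial $x\,r(yu)-y\,r(xu)$ lies in $\cJ$ and has degree at most $d$. Call its degree-$d$ part $Cu$. Then $Cu\in\cI_d\cap(x,y)=P_d$, and
\begin{equation}\label{eq:syz}
x\,r(yu)-y\,r(xu)=Cu-r(Cu).
\end{equation}

We claim that a linear map $\phi:P_d\to P_{<d}$ is zero if it satisfies
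\[
x\,\phi(yu)-y\,\phi(xu)=-\phi(Cu)\qquad\text{for all }u\in P_{d-1}.
\]
Otherwise, let $\psi:P_d\to P_j$ be its nonzero homogeneous component with $j$ largest. Then $x\,\psi(yu)=y\,\psi(xu)$, so $x^i\psi(x^{d-i}y^i)=y^i\psi(x^d)$ for $0\le i\le d$. For $i=d$ this shows that $x^d$ divides $\psi(x^d)$. As $j<d$, we get $\psi(x^d)=0$ and then $\psi=0$. This proves the claim.

Apply the claim to the coefficient in $r$ of each nonconstant monomial in the other variables. By \eqref{eq:syz}, these coefficients vanish, so $r$ takes values in $P_{<d}$. The claim also shows that
\begin{equation}\label{eq:Czero}
C=0\quad\Longrightarrow\quad r=0 .
\end{equation}

Let $\tilde R_1$ be the quotient of $P$ by the polynomials $f-r(f)$. As a vector space it is $P_{<d}$. Let $\tau:\tilde R_1\to U$ extract the part of degree $d-1$. If $z\in\tilde R_1$ has parts $u$ and $u'$ in degrees $d-1$ and $d-2$, then
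\[
\tau(xz)=r(xu)_{d-1}+xu',\qquad \tau(yz)=r(yu)_{d-1}+yu'.
\]
Hence $x\,\tau(yz)-y\,\tau(xz)=Cu$. In the coordinates \eqref{eq:coords}, this reads
\begin{equation}\label{eq:top}
\tau(yz)-\Theta\,\tau(xz)=C\,\tau(z).
\end{equation}

\paragraph{Step 2: commuting operators on $T$.}
Let $\tilde T$ be the kernel of $\tilde R_1\otimes\dots\otimes\tilde R_k\to S/\cJ$. It is an ideal of dimension $\dim T$. Represent its elements by polynomials of degree less than $d$ in each pair of variables. The top-degree form of a nonzero element lies in $\cI$ and involves no monomial of $\cI_0$, so it lies in $T$. Therefore $\tau^{\otimes k}:\tilde T\to T$ is a bijection.

Through this bijection, $x$ and $y$ act on $T$ as commuting operators $\hat x$ and $\hat y$. By \eqref{eq:top},
\begin{equation}\label{eq:main}
\hat yt-\Theta\,\hat xt=Ct\qquad\text{for all }t\in T,
\end{equation}
where $\Theta$ and $C$ act on the first slot.

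\paragraph{Step 3: separating the blocks.}
Let $t=w\otimes v_g^{\otimes(k-1)}$ with $w\in W_g$. Decompose $\hat xt=\sum_B\xi_B$ and $\hat yt=\sum_B\eta_B$ over the blocks $B$. Since $\Theta$ is diagonal, the tensors $\zeta_B=\eta_B-\Theta\xi_B$ have disjoint supports by Lemma~\ref{lem:blocks}(a). Their sum is $Cw\otimes v_g^{\otimes(k-1)}$. So each is supported in $\Z_N\times\supp(v_g)^{k-1}$.

If $\zeta_B\neq0$, it has a nonzero fiber along each slot $b\geq2$. This fiber lies in the $b$th factor of $B$ and is supported in $\supp(v_g)$. Lemma~\ref{lem:blocks}(b) forces $B=T_{1,g}$. For all other blocks $\zeta_B=0$, and Lemma~\ref{lem:blocks}(c) gives $\xi_B=\eta_B=0$.

Thus $\hat x$ and $\hat y$ preserve $T_{1,g}\cong W_g$. They induce commuting operators on $W_g$ with
\begin{equation}\label{eq:local}
\hat yw-\Theta\,\hat xw=Cw\qquad\text{for all }w\in W_g .
\end{equation}

\paragraph{Step 4: the wheel.}
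For types $1,2,3$, equation \eqref{eq:local} gives $C(e_j-e_{j+1})=c_je_j-c'_{j+1}e_{j+1}$ for some scalars $c_j,c_j'$. Summing over $j\in\Z_N$ shows that $c=c'$. So $C$ is the restriction of $\Diag(c)$ to $U$. We claim that the offsets $c$ form a wheel.

If $W_g$ is spanned by one vector $w$, then $\hat x$ and $\hat y$ act on it as scalars $\alpha$ and $\beta$. Equation \eqref{eq:local} says that $\beta-\theta_j\alpha=c_j$ for $j\in\supp(w)$, so these lines pass through $(\alpha,\beta)$. Type $5$ gives (W2). Type $4$ shows that any three consecutive lines $L_{3i},L_{3i+3},L_{3i+6}$ are concurrent. This gives (W1), because two of the lines determine the point.

Now consider $W_{i,6}$. Abbreviate the indices $3i+1,\dots,3i+4$ to $1,\dots,4$, and $w_i^\pm$ to $w^\pm$. Subtracting scalars from $\hat x$ and $\hat y$ translates all the lines. So for this computation we may assume $p_{i+1}=0$, that is, $c_3=c_4=0$. With $K_j=\hat y-\theta_j\hat x$, equation \eqref{eq:local} becomes
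\[
(K_jw)_j=c_jw_j .
\]
Vectors in $W_{i,6}$ have equal third and fourth entries. The cases $j=3,4$ therefore show that $\hat x$ and $\hat y$ map $W_{i,6}$ into the span of $w^+-w^-$. The cases $j=1,2$ then give
\[
K_1w^+=c_1(w^+-w^-),\qquad K_2w^+=0,\qquad K_2w^-=-c_2(w^+-w^-).
\]
Since $K_1$ and $K_2$ commute,
\[
0=K_1K_2w^+=K_2K_1w^+=c_1c_2(w^+-w^-).
\]
Thus $c_1=0$ or $c_2=0$, which is (W3).

\paragraph{Step 5: conclusion.}
By Lemma~\ref{lem:wheel}, all lines pass through one point $(\alpha,\beta)$, so $C=\beta I-\alpha\Theta$. Take $x-\alpha$ and $y-\beta$ as new variables. This does not change $\tau$, so by \eqref{eq:top} the new $C$ is zero. Then $r=0$ by \eqref{eq:Czero}. Also $\hat x=\hat y=0$ on $T$, by \eqref{eq:main} and Lemma~\ref{lem:blocks}(a),(c).

After doing this for all $k$ pairs, we have $\cI_0\subseteq\cJ$, and $\tilde T$ lies in the socle $U^{\otimes k}$ of $R$. Hence $\tilde T=T$ and $\cJ=\cI$.
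\end{proof}

\begin{corollary}\label{cor:no}
Suppose $a$ is not balanced, and let $X=X^k(a)$. Then every negative deformation of $X$ is trivial. Every commuting complex tuple sufficiently close to $X$ has only one joint eigenvalue, and $X$ is not ASDS over $\C$.
\end{corollary}

\begin{proof}
Let $X+Y$ be a negative deformation. For $f\in S_i$, we have $f(X+Y)1\in f(X)1+M_{<i}$. By induction, $f\mapsto f(X+Y)1$ maps $S_{\le i}$ onto $M_{\leq i}$. It follows that its kernel has initial ideal $\cI$. By Proposition~\ref{prop:rigid}, the kernel of $f\mapsto f(X+Y-\lambda)1$ is $\cI$ for some $\lambda$. So
\[
g:\ f(X)1\longmapsto f(X+Y-\lambda)1
\]
is well defined, lies in $I+\mathfrak n$, and satisfies $X+Y=g(X+\lambda)g^{-1}$.

The second claim follows from Lemma~\ref{lem:zoom}, applied to the set of all commuting tuples with at least two joint eigenvalues. Finally, an SDS tuple with one joint eigenvalue consists of scalar matrices, and $X$ is not a limit of such tuples.
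\end{proof}

Taking $k=2$ in Proposition~\ref{prop:yes} and Corollary~\ref{cor:no}, and using Lemma~\ref{lem:NP}, we obtain our first main result.

\begin{theorem}\label{thm:asds}
Given four commuting nilpotent rational matrices with a common cyclic vector, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item the quadruple is ASDS over $\R$;
\item every sufficiently close commuting complex quadruple has only one joint eigenvalue, and the quadruple is not ASDS over $\C$.
\end{itemize}
In particular, the ASDS property of commuting quadruples is NP-hard to decide over $\R$ and over $\C$.
\end{theorem}

\begin{corollary}
The following problems are NP-hard.
\begin{enumerate}
\item[(a)] Decide whether a finite subscheme of $\C^4$, given by its multiplication matrices, is smoothable.
\item[(b)] Decide whether an $n\times n\times5$ tensor, whose first slice is $I_n$ and whose slices commute, has complex border rank $n$.
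\end{enumerate}
\end{corollary}

\begin{proof}
A finite subscheme of affine space is smoothable exactly when its multiplication matrices are ASDS over $\C$; see~\cite{JS}. The tensor with slices $I_n,X_1,\dots,X_4$ has border rank $n$ exactly when $(X_1,\dots,X_4)$ is ASDS over $\C$; see~\cite[Proposition~3.2]{GKO}.
\end{proof}

\section{The ASDC property of nonsingular septuples}\label{sec:asdc}

As in~\cite{WJ}, a symmetric tuple is \emph{nonsingular} if its span contains an invertible matrix.

\begin{theorem}\label{thm:asdc}
It is NP-hard to decide whether a septuple $(A_0,\dots,A_6)$ of rational matrices in $\Sy^{2n}$ is ASDC. This holds even when $A_0$ is invertible and the matrices $A_0^{-1}A_j$, $j\in[6]$, commute, are nilpotent, and generate a unital algebra of dimension $n$.
\end{theorem}

Let $k=3$ and $X=X^3(a)$. The septuple we use is
\begin{equation}\label{eq:septuple}
A_0=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
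A_j=\begin{pmatrix}0&X_j^\intercal\\X_j&0\end{pmatrix}\quad(j\in[6]).
\end{equation}
Here $A_0^{-1}A_j=X_j\oplus X_j^\intercal$ acts on $M\oplus M^*$. The difficulty is that a perturbation may couple the two summands. The third pair of variables lets us exclude this by a degree count.

We work over $\C$. Set $m_0=4d-3$, and place $(M_i)^*$ in degree $m_0-i$. Then $X^\intercal$ has weight $0$.

\begin{lemma}\label{lem:mixed}
Let $(X',X'')$ be $(X,X^\intercal)$ or $(X^\intercal,X)$. For linear maps $G$ from the space of $X'$ to that of $X''$, write $\delta_jG=X_j''G-GX_j'$. Let $Z$ be a tuple of such maps, of weight $w<0$, with $\delta_iZ_j=\delta_jZ_i$ for all $i,j$. Then $Z=(\delta_jG)_j$ for some $G$ of degree $w$.
\end{lemma}

\begin{proof}
We use standard facts on Koszul complexes and $\Tor$~\cite{Ei}. The claim is that the first Koszul cohomology of $\delta_1,\dots,\delta_6$ vanishes in negative weight. Let $\mathcal K$ be the Koszul chain complex of the operators $X_j\otimes I-I\otimes X_j$ on $M\otimes M$. Then $H_i(\mathcal K)=\Tor_i^S(M,M)$, where an $i$-chain with entries in $(M\otimes M)_m$ has degree $m+i$.

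\paragraph{Case 1: maps from $M$ to $M^*$.}
A map of degree $w+1$ is a functional on $(M\otimes M)_{m_0-w-1}$. So the cohomology in weight $w$ is dual to the part of $\Tor_1^S(M,M)=\cI/\cI^2$ in degree $m_0-w\geq4d-2$. A monomial outside $\cI_0^2$ has degree at most $(2d-1)+2(d-1)=4d-3$. Hence this part is zero.

\paragraph{Case 2: maps from $M^*$ to $M$.}
A map of degree $w+1$ is an element of $(M\otimes M)_{m_0+w+1}$. By self-duality of the Koszul complex, the cohomology in weight $w$ is the part of $\Tor_5^S(M,M)$ in degree $m_0+w+6\leq4d+2$. Apply the long exact sequence of $0\to T\to R\to M\to0$ in both arguments. It then suffices to show that
\[
\Tor_5^S(R,R),\qquad\Tor_4^S(R,T),\qquad\Tor_3^S(T,T)
\]
vanish in degrees at most $4d+2$. Here $T$ is a sum of copies of the residue field $\C$, placed in degree $3d-3$.

We have $R=R_1^{\otimes3}$, where $R_1=P/(x,y)^d$ has the free resolution
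\[
0\to P(-d-1)^d\to P(-d)^{d+1}\to P .
\]
Thus $\Tor_i^P(R_1,\C)$ lies in degree $0,d,d+1$ for $i=0,1,2$, and $\Tor_1^P(R_1,R_1)$ lies in degrees at least $d$. The group $\Tor_2^P(R_1,R_1)$ is the kernel of $R_1(-d-1)^d\to R_1(-d)^{d+1}$. In degrees below $2d$, this map coincides with the injective map in the resolution. So the kernel lies in degrees at least $2d$.

By the K\"unneth formula, the three groups above lie in degrees at least
\[
2d+2d+d=5d,\qquad(2d+2)+(3d-3)=5d-1,\qquad 2(3d-3)+3=6d-3,
\]
respectively. Each of these exceeds $4d+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asdc}]
The matrices $X_j\oplus X_j^\intercal$ commute, are nilpotent, and generate an algebra isomorphic to $M$. By Lemma~\ref{lem:NP}, it remains to show that \eqref{eq:septuple} is ASDC if and only if $a$ is balanced.

$(\Leftarrow)$ By Proposition~\ref{prop:yes}, $X$ is a limit of real SDS tuples. Substituting them into \eqref{eq:septuple} gives SDC septuples, by Proposition~\ref{prop:sdc}.

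$(\Rightarrow)$ Suppose that \eqref{eq:septuple} is ASDC but $a$ is not balanced. By Proposition~\ref{prop:sdc}, $X\oplus X^\intercal$ lies in the closure of the set $\cZ$ of complex SDS tuples with at least two joint eigenvalues. The space $\cT$ for $X\oplus X^\intercal$ is the direct sum of its block diagonal part and its two off-diagonal parts. Choose $\cC$ to split in the same way. Lemma~\ref{lem:zoom} gives a nontrivial negative deformation
\[
\begin{pmatrix}X+Y^{11}&Y^{12}\\Y^{21}&X^\intercal+Y^{22}\end{pmatrix},\qquad Y\in\cC,
\]
that is ASDS over $\C$.

Suppose $Y^{12}\neq0$, and let $Z$ be its nonzero component of highest weight. The $(1,2)$ blocks of the commutation relations are linear in $Y^{12}$. Their terms of highest degree give $\delta_iZ_j=\delta_jZ_i$. By Lemma~\ref{lem:mixed}, $Z\in\cT\cap\cC=0$, a contradiction. So $Y^{12}=0$, and likewise $Y^{21}=0$.

The first diagonal block and the transpose of the second are negative deformations of $X$. Both are trivial by Corollary~\ref{cor:no}. Hence our deformation is conjugate, by an element of $I+\mathfrak n$, to $(X+\lambda)\oplus(X^\intercal+\lambda')$ for some $\lambda,\lambda'$. It is nontrivial, so $\lambda\neq\lambda'$. Lemma~\ref{lem:summand} now shows that $X$ is ASDS over $\C$, contradicting Corollary~\ref{cor:no}.
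\end{proof}

\begin{corollary}
Consider QCQPs with six quadratic constraints and an objective with invertible Hessian. It is NP-hard to decide whether arbitrarily small perturbations of the Hessians can make such a program diagonalizable by a linear change of variables.
\end{corollary}

\section{Obstructions to characterizations by equations}\label{sec:degree}

The complex ASDS pairs are defined by quadratic equations. Our construction shows, with no complexity assumption, that nothing similar holds for quadruples.

\begin{theorem}\label{thm:degree}
For each $q\geq73$, there is a quadruple $X$ of commuting nilpotent rational matrices of size $n=\Theta(q^4)$ with the following properties. It is not ASDS over $\C$. Yet every polynomial of degree less than $2^{q-2}/(9q^2)$ that vanishes on the complex ASDS quadruples of size $n$ also vanishes at $X$.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_{q-1}$ be the first $q-1$ primes, and let $a_0$ vary. The instance is balanced when $a_0$ is one of the $2^{q-2}$ products $\prod_{i\geq1}a_i^{\pm1}$ that exceed $1$. It is not balanced when $a_0$ is the $q$th prime. Choose one $\kappa$ that is valid for all these values. By \eqref{eq:slopes}, the slopes are then affine functions of $z=1/(a_0-1)$.

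Take $k=2$. Use the monomial basis of $M$ below the top degree. In the top degree, use a fixed basis of $U^{\otimes2}/T$, which in the coordinates \eqref{eq:coords} does not depend on the slopes. A monomial $u\in P_{d-1}$ has coordinates
\[
\rho_j(u)=u(1,\theta_j)\Big/\prod_{l\neq j}(\theta_j-\theta_l).
\]
Each entry of $X(z)=X^2(a)$ is a constant or a fixed linear combination of products $\rho_j(u)\rho_l(u')$. Let $\Delta(z)=\prod_{j<l}(\theta_j-\theta_l)^2$. Then $\Delta(z)$ and the entries of $\Delta(z)X(z)$ are polynomials in $z$ of degree at most $N^2=9q^2$.

Let $\Phi$ have degree $\delta<2^{q-2}/(9q^2)$ and vanish on the ASDS quadruples. The polynomial $\Delta(z)^\delta\Phi(X(z))$ has degree less than $2^{q-2}$. By Proposition~\ref{prop:yes}, it has at least $2^{q-2}$ roots, so it is zero. Thus $\Phi$ vanishes at the quadruple of the unbalanced instance, which is not ASDS by Corollary~\ref{cor:no}.
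\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:summand} and~\ref{lem:MT}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:summand}]
Direct sums of ASDS tuples are ASDS. Conversely, let SDS tuples $X^{(\nu)}$ converge to $X'\oplus X''$. Some real linear combination of the entries has disjoint spectra on the two summands. Take the same combination of the entries of $X^{(\nu)}$, and let $E_\nu$ be its spectral projection for the eigenvalues near the first spectrum. For large $\nu$, this projection is defined over $\F$ and commutes with $X^{(\nu)}$. It converges to the projection $E$ onto the first summand.

The matrices $g_\nu=E_\nu E+(I-E_\nu)(I-E)$ tend to $I$ and satisfy $E_\nu g_\nu=g_\nu E$. So the SDS tuples $g_\nu^{-1}X^{(\nu)}g_\nu$ are block diagonal. Their blocks are SDS and converge to $X'$ and $X''$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:MT}]
We follow the induction of~\cite{MT}, keeping eigenvalues real as in~\cite[Section~4]{WJ}. Let $X,Y$ be the pair, of size $n\geq2$. If either matrix has two distinct eigenvalues, split the space into its generalized eigenspaces and apply induction. Otherwise, subtract scalars to make both nilpotent.

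If $X$ is a single Jordan block, then $Y=f(X)$ for a real polynom $f$. Perturb $X$ to a matrix $X'$ with distinct real eigenvalues, and use the pair $(X',f(X'))$.

Suppose $X$ has $m\geq2$ Jordan blocks. Consider the real block diagonal $m\times m$ matrices whose blocks group together the Jordan blocks of equal size. There is a linear map $\Pi$ from the centralizer of $X$ onto this space that preserves the set of eigenvalues~\cite[Section~4]{WJ}. Triangularize each block of the nilpotent matrix $\Pi(Y)$ and perturb its diagonal. This gives nearby matrices in the image of $\Pi$ with $m$ distinct real eigenvalues. Lifting them gives matrices $Y'$ arbitrarily close to $Y$ that commute with $X$ and have real eigenvalues, not all equal. The first case applies to $(X,Y')$.
\end{proof}

\end{document}
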